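# RLI-DPFL: A Cube-Root Law for Communication Rounds in Private Federated Smooth Convex Learning over Finite Record Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private federated learning (DPFL), clients run local iterations in the hope of saving communication rounds. For smooth convex losses with condition number $\kappa$ and heterogeneous clients, the best known guarantee is nevertheless about $\sqrt\kappa$ rounds, which needs only one iteration per round.

We determine how many rounds can be saved when records have $b$ bits, the loss is a black box, and a local iteration evaluates gradients at one model on any real or synthetic records. With $\tau$ local iterations per round, the optimal number of rounds is
$$\tilde\Theta\Big(\frac{\sqrt\kappa}{\tau}+\min\Big\{\sqrt\kappa,\Big(\frac{\kappa b}{\ln 2\tau}\Big)^{1/3}\Big\}\Big).$$
This holds when the dimension and the local sample size are polynomially large, $\delta$ is small, and $\tau$ and the number of records are at most a small power of $2^b$. The lower bound covers all private protocols, with messages of any length. Our algorithm of DPFL with Reweighted Local Iterations (RLI-DPFL) takes $\tilde O((\kappa b)^{1/3})$ rounds, but its local iterations sum over the whole record domain. An exponential cost is unavoidable: in the same regime, protocols that evaluate at most $2^{b/3}$ gradients need $\Omega(\sqrt\kappa)$ rounds.

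## I. Introduction

In federated learning, clients alternate between local iterations and communication with a server [1]. If the server is not trusted, everything a client sends must be differentially private. Three resources are then in play: the privacy budget, the number $R$ of rounds, and the number $\tau$ of local iterations per round. Ling et al. [2] asked how to choose $\tau$ when the first two are limited, and chose it by minimizing a convergence bound for local private SGD. A bound for one algorithm does not tell us how many rounds local iterations can save. We study that question.

It involves all three resources at once. Without privacy, clients can upload their records in one round. With unlimited local iterations and enough records, one round again suffices, since a client can privately release its loss on a fine grid of models [3]. Between these extremes, the best guarantee we know for heterogeneous clients is $\tilde O(\sqrt\kappa)$ rounds [4], [5]. Here $\kappa=L/\max\{\mu,\alpha\}$ for $L$-smooth, $\mu$-strongly convex losses on the unit ball and target excess risk $\alpha$.

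We improve on this by running the local iterations on a weighted synthetic dataset. Each round either makes progress on the optimization or shows how to improve the weights. The second outcome can occur only a limited number of times. Our contributions are the following.

1. For $b$-bit records, RLI-DPFL takes $\tilde O((\kappa b)^{1/3})$ rounds under arbitrary heterogeneity, down to the usual error of private learning (Theorem 1). For example, take $O(1)$-smooth convex losses in dimension $d\le n\epsilon^2$, and $N$ clients with $n$ records each, where $n$ is large compared with the number of rounds. The $\tilde O((Nn)^{1/4})$ rounds of [4] become $\tilde O(b^{1/3}(Nn)^{1/6})$. Each local iteration costs $2^b$ gradients.
2. In high dimension and for small $\delta$, we prove lower bounds for all private protocols, provided $\tau$ and $Nn$ are at most a small power of $2^b$ (Theorem 4). Both the cube root and a cost exponential in $b$ are necessary.
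3. With polynomially many records per client, a second algorithm matches the lower bound's dependence on $\ln\tau$ (Theorem 3). This determines the trade-off between $R$ and $\tau$ in that regime, up to logarithms (Corollary 1).

Section II reviews earlier work and Section III fixes the model. Section IV presents the algorithm and its privacy analysis. Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. DPFL

**Upper bounds.** Lowy and Razaviyayn [5] found the optimal excess risk with an untrusted server. Gao et al. [4] attained it for heterogeneous clients in the accelerated number of rounds. Koskela et al. [6] save rounds when a private low-rank preconditioner lowers the condition number. Our gradient estimator adds binary-tree noise [7] to gradient differences. It is taken from Zhang et al. [8] and Choquette-Choo et al. [9].

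**Lower bounds.** Arjevani and Shamir [10] proved an $\Omega(\sqrt\kappa)$ round bound for non-private methods that satisfy a span condition. Gao et al. [4] left a rigorous bound for private algorithms open. Dagan and Feldman [11] treat one-round local privacy, and Menart and Nikolov [12] count gradients under a private oracle. We use the alternating chain of [10], with the flat regions and hidden directions of [13], [14]. Our privacy arguments are in the spirit of traitor tracing [15], [16].

### B. Local iterations on surrogate losses

Minimizing a gradient-corrected surrogate is the idea behind DANE [17]. Woodworth et al. [18] suggest public or synthetic data as the surrogate. These analyses need the surrogate's Hessian to be close to the true one, which we do not assume.

We learn the surrogate by multiplicative weights, as in Hardt and Rothblum [19]. Ullman [20] applied that method to convex minimization, with $O(b/\alpha^2)$ updates. Jiang et al. [21] learn curvature online inside a proximal method, using matrices. Our outer loop is a contracting proximal method [22]. The new ingredients are Lemma 1, which trades optimization progress against relative entropy, and the matching lower-bound construction.

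## III. Preliminaries

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ n$ | Number of clients, records per client |
| $\mathcal X=\{0,1\}^b$ | Record domain |
| $\mathcal W$ | Euclidean unit ball of $\mathbb R^d$ |
| $R,\ \tau$ | Rounds, local iterations per round |
| $L,\ \mu$ | Smoothness, strong convexity ($\mu=0$ is allowed) |
| $\alpha$ | Target excess risk, $0<\alpha\le L$ |
| $\lambda,\ \kappa,\ \iota$ | $\max\{\mu,\alpha\},\ \ L/\lambda,\ \ \ln(8L/\alpha)$ |
| $C$ | A large absolute constant, which may change between statements |

### A. Differential privacy

**Definition 1** [3]. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal S]+\delta$ for every event $\mathcal S$ and all datasets $\mathcal D,\mathcal D'$ that differ by replacing one record.

Throughout, $0<\epsilon\le1$ and $0<\delta<1/3$. We use two known facts.

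**Fact 1** [23]. Adding $\mathcal N(0,s^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ gives Rényi divergence at most $p\Delta^2/(2s^2)$ at every order $p>1$. These bounds add under adaptive composition. A total of $r$ for all neighboring datasets implies $(r+\ln(1/\delta)/(p-1),\delta)$-DP.

**Fact 2** [3, Theorem 4.5]. Given $k\ge2$ functions $\mathcal X\to[0,1]$, an $(\epsilon,0)$-DP mechanism estimates all their empirical means within $\zeta$, with probability $1-\beta$, from $O((b\ln k+\ln(1/\beta))/(\epsilon\zeta^3))$ records.

### B. Federated learning with differential privacy

Client $i$ holds $n$ independent records from an arbitrary distribution $P_i$ on $\mathcal X$. Let
$$P=\frac1N\sum_iP_i,\qquad F(w)=\mathbb E_{z\sim P}f(w;z).$$
The excess risk of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$.

All parties have black-box access to $f$. A *local iteration* chooses a query point $w\in\mathbb R^d$ and obtains $f(w;z)$ and $\nabla f(w;z)$ for any records $z\in\mathcal X$. Other computation is free.

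In a *round*, each client performs at most $\tau$ local iterations and sends an arbitrary message. The server may perform $\tau$ local iterations and broadcast a message before the first round and after each round. It produces the output.

A protocol is $(\epsilon,\delta)$-DP if, for every loss satisfying Assumptions 1–3 below and every client $i$, the joint view of all other parties is $(\epsilon,\delta)$-DP in the records of client $i$, whatever the other datasets are.

## IV. RLI-DPFL Algorithm

### A. Motivation: convergence with a learned surrogate

**Assumption 1.** Every $f(\cdot;z)$ is $L$-smooth on $\mathbb R^d$.

**Assumption 2.** Every $f(\cdot;z)$ is $\mu$-strongly convex on $\mathbb R^d$, where $\mu\ge0$.

**Assumption 3.** $\|\nabla f(0;z)\|\le L$ for every $z$.

**Theorem 1.** *Let Assumptions 1–3 hold, and put*
$$\nu^2=\frac1{Nn}+\frac{d\ln(1/\delta)}{Nn^2\epsilon^2},\qquad R_1=\min\{\sqrt\kappa,(\kappa b)^{1/3}\}.$$
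*Suppose $\alpha\lambda\ge C\iota^7L^2\nu^2$ and $n\ge C\iota^2R_1$. For every $\tau\ge1$, RLI-DPFL has excess risk at most $\alpha$ after*
$$O\big(\iota^3\sqrt\kappa/\tau+\iota^2R_1\big)$$
*rounds. Each client sends at most one vector in $\mathbb R^d$ per round.*

The condition on $\alpha$ permits excess risk $\tilde O(\min\{L\nu,L^2\nu^2/\mu\})$, the rate that is optimal for unrestricted record domains [5]. The proof uses $b$ only through $\mathrm{KL}(P\|h_0)\le b$, where $h_0$ denotes the initial weights. With a better public prior $h_0$, any known bound $b\ge1$ on this divergence can replace the record length.

*Proof Sketch:* For a parameter $m$, we reduce the problem to $\tilde O(\sqrt{\kappa/m})$ subproblems of condition number $m+1$. By Lemma 1, a round either halves the residual of the current subproblem or lowers $\mathrm{KL}(P\|h)$ by $\Omega(1/m)$. The total is $\tilde O(\sqrt{\kappa/m}+mb)$ rounds, and we balance the two terms. The full proof is in Appendix A.

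### B. Overview

All parties keep the same weights $h$ on $\mathcal X$. A round has three steps.

- **Step 1.** The clients approximately minimize the $h$-weighted loss, corrected by the latest gradient estimate. This step touches no private record.
- **Step 2.** They privately estimate the true gradient at the new model.
- **Step 3.** If $h$ predicted the change in gradient badly, they update $h$.

### C. The algorithm

Let $g(w;z)=f(w;z)-\frac\mu2\|w\|^2$, which is convex and $L$-smooth. Write $G=\mathbb E_Pg$ and $G_h=\mathbb E_hg$. Set
$$\theta=\begin{cases}(\kappa b)^{-1/3}&\text{if }b^2\le\kappa,\\(20\kappa)^{-1/2}&\text{otherwise,}\end{cases}\qquad m=\theta^2\kappa,\qquad\gamma=\lambda/\theta,\qquad E=\sqrt{\alpha\lambda}/100,$$
$$T=\lceil2\iota/\theta\rceil,\qquad R_0=\lceil T(1+\log_2(L/E))+96/\theta\rceil.$$
Then $\theta L=m\gamma$. In the first case $m\ge1$ and $mb=1/\theta$. In the second case $m=1/20$.

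For $v\in\mathcal W$, let $\operatorname{res}(p,v)$ be the distance from $-p$ to the normal cone of $\mathcal W$ at $v$. It is $1$-Lipschitz in $p$. Stage $t$ uses
$$y(v)=(1-\theta)x_t+\theta v,\qquad Q(v)=\tfrac\lambda2\|v\|^2+\tfrac{\gamma-\lambda}2\|v-v_t\|^2.$$
Given the current $v$ and an estimate $\hat g$ of $\nabla G(y(v))$, the surrogate is
$$\Psi(v')=\theta^{-1}G_h(y(v'))+\langle\hat g-\nabla G_h(y(v)),v'\rangle+Q(v').$$
It is $\gamma$-strongly convex and $(m+1)\gamma$-smooth. The routine Estimate, given in Section IV-D, estimates $\nabla G$ in one round.

**Algorithm 1: RLI-DPFL**

```
 1  x_0 = v_0 = 0;  h = uniform;  ĝ = Estimate(0)
 2  for t = 0, ..., T−1:
 3      v = x_t
 4      while ρ := res(ĝ + ∇Q(v), v) > 16E:
 5          iterate locally to find v⁺ in W with res(∇Ψ(v⁺), v⁺) ≤ ρ/4
 6          ĝ⁺ = Estimate(y(v⁺))
 7          a(z) = ∇g(y(v⁺); z) − ∇g(y(v); z);   Δ = ĝ⁺ − ĝ − E_h[a]
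 8          if ‖Δ‖ > ρ/4:  h(z) ∝ h(z)·exp⟨u, a(z)⟩,  where u = Δ/(8mρ‖Δ‖)
 9          v = v⁺;  ĝ = ĝ⁺
10      v_{t+1} = v;  x_{t+1} = y(v)
11  return x_T   (return 0 if line 6 would run more than R_0 times)
```

Since $y(x_t)=x_t$, the estimate $\hat g$ remains valid when a new stage begins. Consecutive arguments of Estimate lie in $\mathcal W$ and are at most $2\theta$ apart.

**Lemma 1.** *Consider one pass through lines 5–9, with new values $\rho^+$ and $h^+$. Then*
$$\max_z\|a(z)\|\le\tfrac54m\rho,\qquad\mathbb E_h\|a\|^2\le\tfrac12m\rho^2,\qquad\rho^+\le\tfrac14\rho+\|\Delta\|.\tag{1}$$
*If $\hat g$ and $\hat g^+$ have error at most $E$, then $\mathrm{KL}(P\|h^+)\le\mathrm{KL}(P\|h)$ and*
$$\log_2\rho^++96m\,\mathrm{KL}(P\|h^+)\le\log_2\rho+96m\,\mathrm{KL}(P\|h)-1.\tag{2}$$
*If in addition $m=1/20$, then $h^+=h$.*

*Proof:* Let $r=\|v^+-v\|$. The residuals of $\Psi$ at $v$ and $v^+$ are $\rho$ and at most $\rho/4$. The normal cone is monotone, so
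$$\langle\mathbb E_ha,v^+-v\rangle+\gamma r^2=\langle\nabla\Psi(v^+)-\nabla\Psi(v),v^+-v\rangle\le\tfrac54\rho r.$$
Cocoercivity of each $\nabla g(\cdot;z)$ gives $\|a(z)\|^2\le m\gamma\langle a(z),v^+-v\rangle$. Hence $r\le5\rho/(4\gamma)$ and $\|a(z)\|\le m\gamma r\le\frac54m\rho$. Also
$$\mathbb E_h\|a\|^2\le m\gamma\big(\tfrac54\rho r-\gamma r^2\big)\le\tfrac{25}{64}m\rho^2.$$
The last claim in (1) follows from $\hat g^++\nabla Q(v^+)=\nabla\Psi(v^+)+\Delta$.

Now let $D=\mathbb E_Pa-\mathbb E_ha$ and $s=\|\Delta\|/\rho$. The error assumption gives $\|\Delta-D\|\le2E<\rho/8$.

If $s\le1/4$, then $h^+=h$ and $\rho^+\le\rho/2$, which proves (2). This is always the case when $m=1/20$, because then $\|D\|\le\frac52m\rho=\rho/8$.

If $s>1/4$, then $|\langle u,a(z)\rangle|\le1$ by (1). Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\begin{aligned}\mathrm{KL}(P\|h)-\mathrm{KL}(P\|h^+)&=\langle u,\mathbb E_Pa\rangle-\ln\mathbb E_he^{\langle u,a\rangle}\\&\ge\langle u,D\rangle-\|u\|^2\,\mathbb E_h\|a\|^2\ge\frac{s-1/8}{8m}-\frac1{128m}\ge\frac s{32m}.\end{aligned}$$
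Finally, $\log_2(\rho^+/\rho)\le\log_2(s+\frac14)\le3s-1$. The two bounds give (2). ∎

### D. Privacy analysis

Let $y_0=0,y_1,y_2,\dots$ be the arguments of Estimate. Each client splits its data into one batch of size $n_0=\lfloor n/2\rfloor$ and $R_0$ further batches of size $n_1=\lfloor n/(2R_0)\rfloor$. Put
$$H=1+\lfloor\log_2R_0\rfloor,\qquad\sigma=\frac{3\sqrt{\ln(1/\delta)}}\epsilon,\qquad s_0=\frac{2L\sigma}{n_0},\qquad s_1=\frac{4\theta L\sigma\sqrt H}{n_1}.$$

In call $0$, the client sends the mean of $\nabla g(0;z)$ over its first batch, plus $\mathcal N(0,s_0^2I)$.

In call $k\ge1$, it computes its $k$-th *increment*, the mean of $\nabla g(y_k;z)-\nabla g(y_{k-1};z)$ over batch $k$. Let $2^j$ be the largest power of two dividing $k$. The client sends the sum of the increments with indices in $(k-2^j,k]$, plus $\mathcal N(0,s_1^2I)$.

The server adds message $0$ to the at most $H$ messages whose intervals partition $(0,k]$, and averages over clients.

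**Theorem 2.** *Under Assumptions 1–3, RLI-DPFL is $(\epsilon,\delta)$-DP.*

*Proof:* The points, weights and stopping decisions depend on private records only through earlier messages. Given those messages, a replaced record affects either message $0$, with sensitivity $2L/n_0$, or at most $H$ later messages, each with sensitivity $4\theta L/n_1$. By Fact 1, the total Rényi divergence of order $p$ is at most $p/(2\sigma^2)$. Taking $p=1+\sigma\sqrt{2\ln(1/\delta)}$ gives the privacy parameter $1/(2\sigma^2)+\sqrt{2\ln(1/\delta)}/\sigma\le\epsilon$. ∎

### E. Very many local iterations

When $\tau$ is very large, the clients can prepare a tree of possible weight updates and test all of them in one round.

**Theorem 3.** *Let Assumptions 1–3 hold, $\tau\ge(8L/\alpha)^C$, and $n\ge C(dbL\ln(N\tau)/\alpha)^C/\epsilon$. Some $(\epsilon,0)$-DP protocol, with long messages, has excess risk at most $\alpha$ after*
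$$O\Big(\iota^2\Big[1+\Big(\frac{\kappa b\ln\ln\tau}{\ln\tau}\Big)^{1/3}\Big]\Big)$$
*rounds.*

The proof is in Appendix B. If also $\tau\ge2^b$, the bound is $\tilde O(\kappa^{1/3})$ for every record length.

## V. Lower Bounds and the Optimal Number of Local Iterations

**Theorem 4.** *Let $N\ge2$, $0\le\mu\le L/2$, $\delta\le1/(48NnR)$, $\Lambda=\ln(NnR\tau)$ and $b\ge C\Lambda$. For every $(\epsilon,\delta)$-DP protocol with $R\ge1$ rounds and $\tau$ local iterations per round, some instance satisfying Assumptions 1–3 has excess risk at least $L\Xi/C-\mu/2$, where:*

*(a) $\Xi=\min\{1/R^2,\ b/(\Lambda R^3)\}$, if $d\ge CR^4\Lambda$;*

*(b) $\Xi=1/(R\tau)^2$, if $d\ge C(R\tau)^4\Lambda$;*

*(c) $\Xi=1/R^2$, if $d\ge CR^4\Lambda$ and the parties evaluate at most $2^{b/3}$ pairs $(w,z)$ in total.*

Part (b) is the known parallel lower bound [14], included for completeness. Parts (a) and (c) use privacy.

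*Proof Sketch:* The objective is a chain of about $R$ links, owned alternately by odd and even clients. To pass a link, its owners must look up their records in a table that is revealed only when the link is reached. Privacy prevents them from describing their records in advance, so a round passes one link. Each link takes $O(\Lambda)$ bits of a record, so a record carries about $b/\Lambda$ links. This multiplies the usual bound $1/R^2$ by $b/(\Lambda R)$. The full proof is in Appendix C.

**Corollary 1.** *Let $N,\kappa\ge2$ and $\Lambda=\ln(Nn\kappa\tau)$. Suppose*
$$b\ge C\Lambda,\qquad d\ge C\kappa^3\Lambda,\qquad\delta\le\frac1{48Nn\sqrt\kappa},\qquad n\ge\frac C\epsilon\Big(\frac{dbL\ln(1/\delta)}\alpha\Big)^C.$$
*The least number of rounds in which an $(\epsilon,\delta)$-DP protocol with $\tau$ local iterations per round has excess risk at most $\alpha$ on all instances satisfying Assumptions 1–3 is*
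$$\frac{\sqrt\kappa}\tau+\min\Big\{\sqrt\kappa,\Big(\frac{\kappa b}{\ln2\tau}\Big)^{1/3}\Big\},$$
*up to factors polylogarithmic in $Nn$.*

*Proof:* Both $\iota$ and $\ln\ln(3\tau)$ are $O(\ln n)$. The upper bound is Theorem 1 when $\ln\tau=O(\iota)$, and the better of Theorems 1 and 3 otherwise.

For the lower bound we may assume $R\le\sqrt\kappa$. Since $\alpha+\mu/2\le2L/\kappa$, Theorem 4 gives $\Xi=O(1/\kappa)$. Part (a) yields the second term, and also $R^3=\Omega(\kappa)$. If $\tau>\sqrt R$, the latter gives $R\tau=\Omega(\sqrt\kappa)$. Otherwise $(R\tau)^4\le\kappa^3$, and part (b) gives the same conclusion. ∎

When $b^2\le\kappa$, the two terms meet, up to logarithms, at
$$\tau^*=(\kappa/b^2)^{1/6}.$$
Below $\tau^*$, the number of rounds falls in proportion to $1/\tau$. Above $\tau^*$, it falls only like $(\ln\tau)^{-1/3}$.

## VI. Conclusion

For black-box smooth convex losses in high dimension, and under the conditions of Corollary 1, we have found the trade-off between local iterations and private communication rounds up to logarithms. Local iterations can lower $\sqrt\kappa$ rounds to $(\kappa b)^{1/3}$, but any saving beyond a constant factor requires exponentially many gradient evaluations in $b$. These are worst-case results, and we make no claim of practical efficiency. The range $\tau>2^{b/C}$, low dimensions, and losses with known structure remain open.

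## Appendix

### A. Proof of Theorem 1

Note that $1/\theta=\Theta(R_1)$, $R_0=O(\iota^2/\theta)$, $H=O(\iota)$ and $n\ge4R_0$.

**1) Estimation error.** The error of Estimate is a sampling term plus a Gaussian term.

Each $y_k$ is fixed before batch $k$ is used, so the sampling term is a martingale over records. Its differences have norm at most $2L/(Nn_0)$ in the first batch and $4\theta L/(Nn_1)$ afterwards. The squares of these bounds sum to $\Sigma=O(\iota^4L^2/(Nn))$. By [25, Theorem 3.5], such a Euclidean martingale ever exceeds norm $x$ with probability at most $2e^{-x^2/(2\Sigma)}$.

The Gaussian term has variance at most $(s_0^2+Hs_1^2)/N=O(\iota^6\sigma^2L^2/(Nn^2))$ per coordinate. By Gaussian concentration and a union bound over calls, all errors are $O(\iota^{7/2}L\nu)$ with probability at least $1-\alpha/(16L)$. By the hypothesis on $\alpha$, they are then at most $E$. Steps 2 and 3 work on this event.

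**2) Number of calls.** We have $\|\nabla G\|\le2L$ on $\mathcal W$ and $\gamma=\sqrt{\lambda L/m}\le\sqrt{20}L$. So every stage starts with $\rho\le2L+E+2\gamma\le11L$. Before its last pass, $\rho>16E$. By (2), a stage has at most
$$1+\log_2(L/E)+96m\cdot(\text{decrease of }\mathrm{KL}(P\|h)\text{ in the stage})$$
passes. The total decrease is at most $b$, and it is zero when $m=1/20$. Hence all $T$ stages finish within $R_0$ passes.

**3) Accuracy.** Let $\psi=\frac\lambda2\|\cdot\|^2$ and $F_\lambda=G+\psi$, and let $w^*$ minimize $F_\lambda$ on $\mathcal W$. Put
$$d_t=\|w^*-v_t\|,\qquad\Phi_t=F_\lambda(x_t)-F_\lambda(w^*)+\tfrac\lambda2d_t^2.$$
Then $\Phi_0=G(0)-G(w^*)\le L$.

At the end of stage $t$, the residual computed with the true gradient is at most $17E$. Therefore
$$\begin{aligned}\langle\nabla G(x_{t+1}),v_{t+1}-w^*\rangle&\le\langle\nabla Q(v_{t+1}),w^*-v_{t+1}\rangle+17Ed_{t+1}\\&=Q(w^*)-Q(v_{t+1})-\tfrac\gamma2d_{t+1}^2+17Ed_{t+1}.\end{aligned}$$
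Convexity gives
$$G(x_{t+1})\le(1-\theta)G(x_t)+\theta G(w^*)+\theta\langle\nabla G(x_{t+1}),v_{t+1}-w^*\rangle$$
and $\psi(x_{t+1})\le(1-\theta)\psi(x_t)+\theta Q(v_{t+1})$. Add these, using $\theta\gamma=\lambda$ and $\theta(\gamma-\lambda)=(1-\theta)\lambda$:
$$\Phi_{t+1}\le(1-\theta)\Phi_t+17\theta Ed_{t+1}\le(1-\theta)\Phi_t+\tfrac\theta2(\bar\Phi+\Phi_{t+1}),\qquad\bar\Phi=\frac{2(17E)^2}\lambda.$$
The second inequality uses $17Ed_{t+1}\le(17E)^2/\lambda+\lambda d_{t+1}^2/4$.

Thus $(1-\frac\theta2)(\Phi_{t+1}-\bar\Phi)\le(1-\theta)(\Phi_t-\bar\Phi)$, and $\Phi_T\le\bar\Phi+e^{-\theta T/2}L\le\alpha/4$. Since $0\le F_\lambda-F\le\alpha/2$ on $\mathcal W$, we get $F(x_T)-\min_{\mathcal W}F\le3\alpha/4$. The gap never exceeds $4L$, so the failure event adds at most $\alpha/4$ in expectation.

**4) Local iterations.** Let $\Psi^*=\min_{\mathcal W}\Psi$ and $L'=(m+1)\gamma$. Strong convexity gives $\Psi(v)-\Psi^*\le\rho^2/(2\gamma)$. By [24, Theorem 10.42], $k$ accelerated projected gradient steps from $v$ reach $v'\in\mathcal W$ with
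$$\Psi(v')-\Psi^*\le2\big(1-(m+1)^{-1/2}\big)^k(\Psi(v)-\Psi^*).$$
One more projected gradient step, of size $1/L'$, gives a point $v^+$ with
$$\operatorname{res}(\nabla\Psi(v^+),v^+)^2\le4L'^2\|v^+-v'\|^2\le8L'(\Psi(v')-\Psi^*).$$
So $k=\lceil\sqrt{m+1}\ln(128(m+1))\rceil$ suffices for line 5. A pass uses $O(\iota\sqrt m)$ query points. If this exceeds $\tau$, we spread the pass over several rounds with empty messages. The total is $O(R_0(1+\iota\sqrt m/\tau))$ rounds, and $\sqrt m/\theta=\sqrt\kappa$. ∎

### B. Proof of Theorem 3

Put $J=\lceil16\ln\tau\rceil$, $k=\lfloor\ln\tau/(2\ln J)\rfloor\ge1$ and $b'=b/k$. The protocol below has $O(\iota^2\sqrt\kappa)$ rounds.

**1) Estimates.** In each round, every client applies Fact 2 to a fresh batch. The functions are the coordinates of $\nabla g(y;\cdot)$, which lie in $[-2L,2L]$, for at most $\tau$ points $y\in\mathcal W$. The server averages the answers. The batches are disjoint, so the protocol is $(\epsilon,0)$-DP. By Hoeffding's inequality and the bound on $n$, all gradient estimates have error at most $E'=E/(16\sqrt d)$ with probability at least $1-\alpha/(32L)$.

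If $b'^2>\kappa$, Algorithm 1 with these estimates already meets the claimed bound. Otherwise take $\theta=\min\{1,(\kappa b')^{-1/3}\}$ and define $m,\gamma,T$ from it. Then $m\ge1$ and $mb'\le1/\theta$. We replace lines 5–9 as follows.

**2) The tree.** Keeping $v$ and $\hat g$ fixed, build a $J$-ary tree of depth $k$ whose root has the current weights. At an internal node with weights $h$, compute $v^+$ and $a$ as in lines 5 and 7. Draw $J$ public uniform vectors $\xi\in\{\pm1\}^d$. The child for $\xi$ has weights proportional to $h(z)e^{\eta\langle\xi,a(z)\rangle}$, where $\eta=1/(512m\rho)$.

There are at most $J^k\le\sqrt\tau$ internal nodes, each costing $O(\iota\sqrt\kappa)\le\sqrt\tau$ local iterations. One round provides $\hat g^+$, and hence $\Delta$, at all of them.

Let $D=\mathbb E_Pa-\mathbb E_ha$. Moving to child $\xi$ lowers $\mathrm{KL}(P\|h)$ by the *gain*
$$\eta\langle\xi,D\rangle-Z(\xi),\qquad Z(\xi)=\ln\mathbb E_he^{\eta\langle\xi,a-\mathbb E_ha\rangle}\ge0.$$
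By Jensen's inequality, (1), and $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_\xi Z\le\ln\mathbb E_he^{\eta^2\|a-\mathbb E_ha\|^2/2}\le\eta^2m\rho^2/2.$$
Call $\xi$ *good* if $\langle\xi,D\rangle\ge\|D\|/2$ and $Z(\xi)\le16\eta^2m\rho^2$. By the Paley–Zygmund and Markov inequalities, this has probability at least $3/32-1/32=1/16$. A node has no good child with probability at most $(15/16)^J\le1/\tau$. So, with probability at least $1-\alpha/(32L)$, every internal node in every round has one.

**3) The walk.** Start at the root. If $\|\Delta\|\le\rho/4$, adopt this node's $v^+$, $\hat g^+$ and weights, and stop. By (1), $\rho$ is at least halved.

Otherwise $\|D\|>\rho/8$, and a good child has gain at least $\eta\rho/16-16\eta^2m\rho^2=2^{-14}/m$. Using $\Delta$ in place of $D$ changes any gain by at most $2\eta\sqrt dE'\le2^{-16}/m$. Move to the child with the largest estimated gain, whose true gain is at least $2^{-15}/m$. On reaching a leaf, adopt its weights and keep $v$ and $\hat g$.

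At most $T(1+\log_2(L/E))$ rounds halve $\rho$, and at most $2^{15}mb/k\le2^{15}/\theta$ rounds end at a leaf. So a budget of $O(\iota^2/\theta)$ rounds suffices, and we output $0$ if it is exceeded. Step 3 of Appendix A bounds the excess risk. ∎

### C. Proof of Theorem 4

#### 1) Key lemma

Write $\mathsf U_A$ for the uniform distribution on a finite set $A$.

**Lemma 2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP on $Y^k$, and let $A$ be a uniformly random subset of $Y$ of size $S\ge2k$. Then*
$$\mathbb E_A\,\mathrm{TV}\big(\mathcal M(\mathsf U_A^k),\mathcal M(\mathsf U_Y^k)\big)\le k\big(\delta+\sqrt{e^\epsilon/S}+2k/S\big).$$

*Proof:* Change the inputs from $\mathsf U_Y$ to $\mathsf U_A$ one at a time. In step $i$, condition on all other inputs, and let $I$ be the set of values of the first $i-1$ inputs. Then $A'=A\setminus I$ is a uniform subset of $Y'=Y\setminus I$ of size $S-|I|\ge S/2$. Drawing input $i$ from $A'$ or $Y'$, rather than from $A$ or $Y$, costs at most $2k/S$ in total variation.

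Let $M_y$ be the output law when input $i$ equals $y$. Let $\bar M$ be its average over $Y'$, and $r_y=dM_y/d\bar M$. Privacy gives $M_y(\cdot)\le e^\epsilon\bar M(\cdot)+\delta$, so $\int(r_y-e^\epsilon)_+\,d\bar M\le\delta$.

At each output, the truncated values $\min\{r_y,e^\epsilon\}$ have mean square at most $e^\epsilon$ over $Y'$. Their average over $A'$ therefore has variance at most $e^\epsilon/|A'|$. Hence
$$\mathbb E\int\Big|\frac1{|A'|}\sum_{y\in A'}r_y-1\Big|\,d\bar M\le2\delta+\sqrt{2e^\epsilon/S}.$$
Halve this bound and sum over $i$. ∎

#### 2) The chain

Each part chooses integers $K$ and $B$. We treat the output as a query, and let $U=(N+1)(R+1)\tau+1$ bound the number of query points. In every part, $\ln(UKB)=O(\Lambda)$.

Put $p_0=K^{-1/2}$, $\omega=p_0/(6K)$, and $d_0=\Theta(K^3\Lambda)$ with a large enough constant. Split the first $Kd_0\le d$ coordinates of $w$ into blocks $w_1,\dots,w_K$.

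For $j\le K$ and $c\le B$, draw independent uniform vectors $u_{j,c}\in\{\pm d_0^{-1/2}\}^{d_0}$. Draw independent uniform labels $c_j\in[B]$, and set $p_j(w)=\langle w_j,u_{j,c_j}\rangle$.

A record $z$ *carries* a set of links $j\in[K]$ of a single parity, and has a label $c_j(z)$ for each of them. Strings of $\mathcal X$ that are not used below carry no links. Define
$$\varphi_z(w)=\frac12\sum_{j\text{ carried by }z}\big(p_{j-1}(w)-\langle w_j,u_{j,c_j(z)}\rangle-2\omega\big)_+^2,$$
$$f(w;z)=\frac\mu2\|w\|^2+\frac L{460}\Big(\varphi_z(w)+\operatorname{sp}\big(V(w)-\varphi_z(w)\big)\Big).$$
Here $V(w)=4\|w\|^2-5$. The function $\operatorname{sp}(x)$ equals $0$ for $x\le-1$, $(x+1)^2/4$ for $|x|\le1$, and $x$ for $x\ge1$.

**The assumptions hold.** Links of one parity use disjoint blocks. So $\varphi_z$ is convex and $2$-smooth, with $\|\nabla\varphi_z(0)\|\le1$ and $0\le\varphi_z\le1+2\|w\|^2$.

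The large bracket in $f$ equals $\varphi_z$ on $\mathcal W$, and equals $V$ for $\|w\|\ge2$. It is convex, being a convex nondecreasing function of $(\varphi_z,V)$. It is $(8+21^2/2)$-smooth, because $\operatorname{sp}''\le1/2$ and $\|\nabla V-\nabla\varphi_z\|\le21$ for $\|w\|\le2$. Since $8+21^2/2<230$ and $\mu\le L/2$, Assumptions 1–3 follow.

**The risk.** Client $i$ will hold only records whose links have the parity of $i$. We say that it *owns* the links of that parity. Every record in the support of $P$ will have $c_j(z)=c_j$ on its links. The point with $w_j=p_0u_{j,c_j}$ for all $j$ then shows that $\min_{\mathcal W}F\le\mu/2$.

Suppose each link is carried with $P$-probability at least $q$. If $w\in\mathcal W$ and $p_K(w)\le\omega$, then $\sum_j(p_{j-1}-p_j-2\omega)\ge p_0/2$. Cauchy–Schwarz gives $F(w)\ge Lq/(3680K^2)$. Since $F\ge0$,
$$\Pr[p_K(\hat w)\le\omega]\ge\tfrac12\quad\Longrightarrow\quad\text{excess risk}\ge\frac{Lq}{7360K^2}-\frac\mu2.\tag{3}$$
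This holds on average over the random instance, and hence for some fixed instance.

**Safe queries.** Let $f^{(t)}$ be the loss with all links above $t$ deleted. It also satisfies Assumptions 1–3. Call $w$ *$t$-safe* if either $\|w\|\ge2$, or
$$p_t(w)\le\omega\quad\text{and}\quad|\langle w_j,u_{j,c}\rangle|\le\omega\ \text{ for all }j>t\text{ and all }c.$$
At a $t$-safe point, the losses $f^{(t)},\dots,f^{(K)}=f$ have the same values and gradients on every record. If $w$ is independent of $u_{j,c}$, Hoeffding's inequality gives
$$\Pr\big[\|w\|<2,\ |\langle w_j,u_{j,c}\rangle|>\omega\big]\le2e^{-d_0\omega^2/8}\le\frac1{8UKB}.\tag{4}$$

**Levels.** In parts (a) and (c), $K=R+2$. A client's computation in round $r$ has as its *level* the number $t\in\{r,r+1\}$ for which the client does not own link $t$. The server's computation after round $r\ge0$ has level $r+1$. Every computation depends only on computations of the same or lower level. The output has level $R+1$, so if it is $(R+1)$-safe then $p_K(\hat w)\le\omega$.

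#### 3) Proof of part (a)

**The records.** Put
$$k_0=16/\omega^2=576K^3,\qquad B=8Uk_0,\qquad S=3(64KNn)^2,\qquad Y=[BS].$$
For each link, draw an independent uniform table $\chi_j:Y\to[B]$ that takes each value exactly $S$ times. Let
$$\ell=\min\{K,\lfloor b/(2\log_2|Y|)\rfloor\}\ge1,\qquad M=\lceil K/\ell\rceil.$$
Split the links of each parity into $M$ groups of size at most $\ell$.

A record consists of a parity, a group of that parity, and a field $y_j\in Y$ for each link $j$ in the group. It carries those links, with labels $c_j(z)=\chi_j(y_j)$. It fits in $b$ bits because $b\ge C\Lambda$.

Under $P_i$, the parity is that of $i$ and the group is uniform. The fields are independent, with $y_j$ uniform on $\chi_j^{-1}(c_j)$. Each parity is held by at least a third of the clients. So we may take
$$q=\frac1{3M}=\Omega\big(\min\{1,b/(\Lambda K)\}\big).$$

**Few labels correlate with one query.** If $X$ is a sum of $k_0$ independent signs, then $\mathbb Ee^{X^2/(4k_0)}\le\sqrt2$. Hence a sum of $k_0$ vectors $u_{j,c}$ with distinct labels has squared norm above $4k_0$ with probability at most $2^{d_0/2}e^{-d_0}\le e^{-d_0/2}$.

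By a union bound over at most $KB^{k_0}$ sums, none is that large, except with probability $1/8$. Call this good event $\mathcal G$. On $\mathcal G$, for every $j$ and $\|w\|<2$, fewer than $k_0$ labels satisfy $\langle w_j,u_{j,c}\rangle>\omega$. Otherwise we would have $k_0\omega<4\sqrt{k_0}$, which is false.

**Reduction to truncated runs.** Use the same data and coins in all runs. For $1\le t\le R+1$, define a list of queries $\mathcal Q_t$ as follows. Run the computations of level below $t$ with the loss $f^{(t-1)}$. Then run those of level $t$ with $f^{(t)}$, and let $\mathcal Q_t$ be their queries.

Suppose that, for each $s\le t$, all queries in $\mathcal Q_s$ are $s$-safe. We claim that the runs with $f^{(t)},\dots,f^{(K)}$ agree through level $t$, and that their level-$t$ queries are $\mathcal Q_t$. By induction, they agree below level $t$ with the run that uses $f^{(t-1)}$. They then answer the safe queries in $\mathcal Q_t$ identically, which proves the claim.

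By (3), it remains to show that all these lists are safe with probability at least $1/2$.

**Later blocks.** The list $\mathcal Q_t$ is independent of $u_{j,c}$ for $j>t$. By (4), the conditions on these blocks fail with total probability at most $1/8$.

**The label $c_t$.** Condition on all vectors $u_{j,c}$, on $(\chi_j,c_j)$ for $j\ne t$, and on all data except the fields for link $t$. These at most $Nn$ fields are independent and uniform on $A=\chi_t^{-1}(c_t)$, which is a uniform $S$-subset of $Y$.

Consider the run with the loss $f^{(t-1)}$, which is now fixed. Let $\mathcal V$ consist of the coins of the server and of the non-owners of link $t$, together with the owners' messages in rounds up to $t-1$. By privacy, $\mathcal V$ is the output of an $(\epsilon,\delta)$-DP mechanism applied to those fields. This mechanism does not depend on $(\chi_t,c_t)$.

Only non-owners and the server compute at level $t$, and $f^{(t)}$ does not involve $c_t$. So $\mathcal Q_t$ is a function of $(\mathcal V,\chi_t)$.

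By Lemma 2, we may replace $\mathcal V$ by a variable independent of $(\chi_t,c_t)$. The cost in total variation is at most
$$Nn\big(\delta+\sqrt{3/S}+2Nn/S\big)\le\frac1{8K}.$$
After this replacement, $c_t$ is uniform and independent of $\mathcal Q_t$. On $\mathcal G$, each query then has $\|w\|<2$ and $p_t(w)>\omega$ with probability at most $k_0/B=1/(8U)$.

Summed over all levels, each of the four sources of failure contributes at most $1/8$. They are the complement of $\mathcal G$, the later blocks, the replacements, and the guessed labels. Now (3) proves (a).

#### 4) Proof of part (b)

Take $B=1$ and $K=(2R+1)\tau+2$. Use two records, one carrying all odd links and one carrying all even links, so that $q=1/3$.

Number the local iterations in time order, with clients working in parallel. Give the output time $K-1$. Consider the run in which queries at time $t$ are answered with $f^{(t)}$. In this run they are independent of $u_{j,1}$ for all $j\ge t$. By (4), with probability at least $7/8$, every query at every time $t$ is $t$-safe. The run then coincides with the real one, and (3) proves (b).

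#### 5) Proof of part (c)

Take $B=1$, $\Gamma=\lfloor2^{b/3}\rfloor$, $S=48Nn\Gamma$ and $Y=\{0,1\}^{b-1}$. Draw independent uniform $S$-subsets $A_0,A_1$ of $Y$. A record $(e,y)$ is *valid* if $y\in A_e$. Valid records carry all links of parity $e$, and other records carry none. Client $i$ samples uniformly from the valid records of its parity, so $q=1/3$. We bound two events.

*Some party evaluates a valid record that no client holds.* Condition on the data. Until this event occurs, the run agrees with the run in which only held records are valid. That run is independent of the rest of $A_0$ and $A_1$. So the probability is at most $\Gamma S/|Y|\le1/8$, using $b\ge C\Lambda$.

*Some party evaluates a record held by another client.* Fix one position in the dataset of one client, and let $z$ be the record there. If $z$ is replaced by an independent copy, the other parties evaluate $z$ with probability at most $\Gamma/S$. By privacy, they do so in the real run with probability at most $e^\epsilon\Gamma/S+\delta$. The sum over the $Nn$ positions is at most $1/8$.

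Outside these events, the real run equals a restricted run. In that run, each client's answers omit the links it does not own, and the server's answers omit all links.

In the restricted run, also delete the links above $t$ from every answer at level $t$. Answers at levels up to $t$ then involve only links below $t$. So level-$t$ queries are independent of $u_{j,1}$ for $j\ge t$. By (4), with probability at least $7/8$, all queries are safe for their levels, and the deletion changes nothing.

Thus $p_K(\hat w)\le\omega$ with probability at least $5/8$, and (3) proves (c). ∎
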